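\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newtheorem{claim}{Claim}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof for Sum-Based Hierarchical Smoothing\\ Under the $\ell_1$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{Sum-Based Hierarchical Smoothing} problem on a rooted tree, every vertex has a non-negative target value. The goal is to choose non-negative values, as close as possible to the targets, so that each vertex receives at least the sum of the values of its children. Benabbas, Lee, Oren and Ye showed that a bottom-up algorithm, which pushes excess value down paths, solves the $\ell_1$ version exactly and can be implemented in $O(n^2)$ time. Their proof constructs a solution of a dual linear program by induction.

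We prove the same theorem by comparing the algorithm's assignment with one optimal assignment, chosen to have the largest root value, along one path. The proof is self-contained and uses no duality. We also show that $n$ pushes suffice for the entire tree, which gives the running time at once.
\end{abstract}

\section{Introduction}
Scores attached to the topics of a taxonomy are often estimated one topic at a time, and the estimates need not respect the hierarchy. A document may, for instance, be rated less relevant to \emph{music} than to \emph{jazz} and \emph{opera} combined. Benabbas, Lee, Oren and Ye~\cite{bloy} formulated the repair of such scores as the \emph{Sum-Based Hierarchical Smoothing} problem (SBHSP). In its main case, the input is a rooted tree on $n$ vertices and a vector $\mathbf{a}\ge 0$ of \emph{target values}. One seeks $\x\ge 0$ minimizing $\|\x-\mathbf{a}\|_1$, subject to the value of every vertex being at least the sum of the values of its children.

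Their algorithm works from the leaves up. It gives each vertex a feasible initial value and then lowers values along paths that descend from that vertex. It never raises a value again, so it is not evident that it reaches an optimum. Their main theorem \cite[Theorem~4.1]{bloy} says that it does.

\paragraph{Contributions:} We give a short proof of this theorem, for the same algorithm, for all non-negative real targets, and for every choice of paths and amounts.

The idea is as follows. While the algorithm works on a vertex $v$, the subtrees of the children of $v$ stay optimal and $x_v$ stays at or above its target. A better assignment must therefore have a smaller value at $v$. Take an optimal assignment $\z$ whose value at $v$ is largest, and follow a path down from $v$ on which $\x$ exceeds $\z$. Raising $\z$ along this path must increase its cost. So on a majority of the path $\z$ is at or above the target, and there $\x$ is strictly above it. Lowering $\x$ along the path is then an improvement that the algorithm can make.

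This argument replaces the whole duality part of the original proof: the two linear programs, complementary slackness, total unimodularity, and the three-stage construction of a dual solution. We then obtain the $O(n^2)$ bound by counting pushes, with no need for the recursive procedure that \cite{bloy} uses to handle many paths together.

\paragraph{Organization:} Section~\ref{sec:previous} discusses earlier work and Section~\ref{sec:prelim} fixes notation. The main theorem is proved in Section~\ref{sec:approach} and the running time in Section~\ref{sec:algorithm}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:weighted}, which the main proof does not use, treats the weighted $\ell_1$-norm.

\section{Previous Work}\label{sec:previous}
The closest work is \cite{bloy}. The algorithm and the theorem are theirs. So are the invariant in our Lemma~\ref{lem:invariant}, which corresponds to their Lemma~1, and the two path statistics that we call balance and bottleneck. We prove everything that we use. We are not aware of another proof of their theorem in the literature.

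The same constraints were later studied in statistics under the name of \emph{flows on trees}, by Chatterjee and Lafferty~\cite{cl} and by Wang~\cite{wang}. These papers concern estimation under squared error. For the variant with equality constraints, integer values and squared error, Fioretto, Van Hentenryck and Zhu~\cite{fvz} give a dynamic program. It maintains the optimal cost of each subtree as a convex function of its root value and merges the slopes of these functions. Our proof needs no such functions.

The technique we use is an exchange argument of a classical kind. When written in terms of the slacks of the constraints, the SBHSP objective is a \emph{laminar convex} function, a standard example of an M$^\natural$-convex function; see Murota~\cite[Section~6.3]{murota}. Following a path on which one solution exceeds another is the usual way to prove the exchange property of such functions, and is also the basic step of flow decomposition~\cite{amo}. Exchanging with an extremal minimizer is likewise a familiar device in M-convex minimization; see Shioura~\cite{shioura}. The general optimality criteria of these theories also involve moves that raise a path, or raise one path while lowering another, and a proof based on them would have to exclude those moves as well. Our observation is that, given the algorithm's invariant, a single exchange at the root proves optimality directly. No result of either theory is needed.

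\section{Preliminaries}\label{sec:prelim}
Let $T$ be a rooted tree on $n$ vertices with real targets $a_u\ge 0$. We write $C(u)$ for the set of children of $u$, and $T_v$ for the subtree rooted at $v$. An \emph{assignment} for $T_v$ is a real vector $\x$ indexed by its vertices. The \emph{slack} of $u$ is $x_u-\sum_{c\in C(u)}x_c$, which for a leaf is just $x_u$. The assignment is \emph{feasible} if all slacks are non-negative; this forces $\x\ge0$. Its \emph{cost} is
\begin{equation}\label{eq:cost}
f_v(\x)=\sum_{u\in T_v}|x_u-a_u|=|x_v-a_v|+\sum_{c\in C(v)}f_c(\x),
\end{equation}
where $f_c$ is applied to the restriction of $\x$ to $T_c$. Such a restriction is feasible whenever $\x$ is. A feasible assignment of minimum cost is \emph{optimal}. The feasible set is non-empty and closed, and $f_v$ is continuous with bounded sublevel sets, so the optimal assignments form a non-empty compact set.

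When we work in $T_v$, every path starts at $v$ and goes downward; it may consist of $v$ alone. Let $\one_P$ be the indicator vector of the vertex set of a path $P$.

\begin{obs}\label{obs:slack}
For any real $t$, adding $t\one_P$ to an assignment for $T_v$ adds $t$ to the slack of the last vertex of $P$ and changes no other slack.
\end{obs}

Indeed, every other vertex of $P$ has exactly one child on $P$, and a vertex of $T_v$ outside $P$ has none.

Fix a feasible $\x$. A path is \emph{open} if its last vertex has positive slack and its other vertices have zero slack. A vertex $u$ is \emph{high} if $x_u>a_u$. For an open path $P$ we define:
\begin{itemize}
\item the \emph{balance} $\delta(P)$, the number of high vertices of $P$ minus the number of its other vertices;
\item the \emph{bottleneck} $\epsilon(P)>0$, the minimum of the slack of the last vertex and the numbers $x_u-a_u$ over the high vertices $u\in P$.
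\end{itemize}
The assignment $\x-\epsilon(P)\one_P$ is feasible by Observation~\ref{obs:slack}. It brings each high vertex of $P$ closer to its target by $\epsilon(P)$, and takes each other vertex of $P$ farther from its target by the same amount. Thus
\begin{equation}\label{eq:gain}
f_v\bigl(\x-\epsilon(P)\one_P\bigr)=f_v(\x)-\delta(P)\,\epsilon(P).
\end{equation}

\section{The Algorithmic Approach for $\ell_1$}\label{sec:approach}
We first recall the algorithm of \cite{bloy}. To \emph{push} an amount $\epsilon>0$ along a path $P$ from $v$, lower $x_v$ by $\epsilon$, and then go down $P$, lowering each vertex by the least non-negative amount that restores the constraint at its parent. On an open path this simply subtracts $\epsilon\one_P$. The push is \emph{admissible} if $P$ ends at a leaf or at a vertex of positive slack, the result is feasible for $T_v$, and $f_v$ decreases by exactly $\epsilon$.\footnote{Feasibility of the result is implicit in Algorithm~1 of \cite{bloy}; it is assumed in their analysis and imposed in their Section~5. It cannot be omitted. Let the root have one child, which has two leaf children, and let all targets be $0$ except for a target of $1$ at one leaf. Pushing $1$ from the root to the other leaf would reduce the cost by $1$ and give that leaf the value $-1$.}

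\begin{algorithm}[ht]
\KwIn{A rooted tree $T$ with targets $\mathbf{a}\ge0$}
\KwOut{An assignment $\x$ for $T$}
\ForEach{vertex $v$, in post-order}{
  $x_v\leftarrow\max\{a_v,\ \sum_{c\in C(v)}x_c\}$\;
  \While{there is an admissible push from $v$}{
    perform any such push\;
  }
}
\caption{Push-Improve \cite{bloy}}\label{alg:push}
\end{algorithm}

\begin{thm}[{\cite[Theorem~4.1]{bloy}}]\label{thm:main}
Every terminating execution of Algorithm~\ref{alg:push} returns a feasible and optimal assignment for $T$.
\end{thm}

The proof has two steps: an invariant of the while-loop, and a test for optimality under that invariant. Call an assignment for $T_v$ \emph{good} if it is feasible, satisfies $x_v\ge a_v$, and is optimal on $T_c$ for every $c\in C(v)$.

\begin{lemma}\label{lem:invariant}
Let $\x$ be a good assignment for $T_v$.
\begin{enumerate}
\item After any admissible push from $v$, the assignment is still good.
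\item If $P$ is an open path with $\delta(P)>0$, then pushing $\epsilon(P)$ along $P$ is admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider any push of an amount $\epsilon$ whose result is feasible. In \eqref{eq:cost}, no term $f_c$ can decrease, since each is at its minimum. The term $|x_v-a_v|$ decreases by at most $\epsilon$, and by exactly $\epsilon$ only if $x_v$ remains at least $a_v$. Hence $f_v$ decreases by at most $\epsilon$, and if equality holds then the result is good. This proves the first part.

For the second part, this bound and \eqref{eq:gain} give $\delta(P)\le1$. Since $\delta(P)$ is a positive integer, it equals $1$, and the cost decreases by exactly $\epsilon(P)$.
\end{proof}

The next statement takes the place of the duality argument.

\begin{thm}\label{thm:test}
If a good assignment $\x$ for $T_v$ is not optimal, then it has an open path of positive balance.
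\end{thm}
\begin{proof}
Among the optimal assignments for $T_v$, choose $\z$ with $z_v$ as large as possible. Then $z_v<x_v$. Otherwise $a_v\le x_v\le z_v$, so every term on the right of \eqref{eq:cost} would be at most as large for $\x$ as for $\z$, and $\x$ would be optimal.

Walk down from $v$ through vertices $u$ with $x_u>z_u$, stopping at the first one that has positive slack in $\x$. The walk cannot get stuck earlier: if $x_u>z_u$ and $u$ has zero slack in $\x$, then
\[
\sum_{c\in C(u)}x_c=x_u>z_u\ge\sum_{c\in C(u)}z_c,
\]
so $u$ has a child $c$ with $x_c>z_c$. We obtain a path $P$ that is open for $\x$, with $x_u>z_u$ for all $u\in P$.

For $t>0$, the assignment $\z+t\one_P$ is feasible by Observation~\ref{obs:slack}. Its value at $v$ exceeds $z_v$, so it costs strictly more than $\z$. When $t$ is small, each $u\in P$ with $z_u\ge a_u$ contributes $+t$ to the change in cost, and each other $u\in P$ contributes $-t$. Therefore more than half of the vertices of $P$ satisfy $z_u\ge a_u$. These vertices have $x_u>z_u\ge a_u$, so they are high, and $\delta(P)>0$.
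\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show, by induction along the post-order, that $\x$ is optimal on $T_v$ when the while-loop for $v$ ends. Processing a vertex changes values only in its own subtree. So when $v$ is reached, the subtrees of its children, if any, are still optimal, and the initial value of $x_v$ makes $\x$ good. By the first part of Lemma~\ref{lem:invariant}, it remains good throughout the loop. As long as it is not optimal, Theorem~\ref{thm:test} and the second part of Lemma~\ref{lem:invariant} supply an admissible push, so the loop does not end. Taking $v$ to be the root finishes the proof.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}
Algorithm~\ref{alg:push} leaves the choice of pushes free. To make it fast, it is enough to use the pushes that appear in the proof.

\begin{algorithm}[ht]
\ForEach{vertex $v$, in post-order}{
  $x_v\leftarrow\max\{a_v,\ \sum_{c\in C(v)}x_c\}$\;
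  \While{there is an open path $P$ from $v$ with $\delta(P)>0$}{
    $\x\leftarrow\x-\epsilon(P)\one_P$\;
  }
}
\caption{Push-Improve with bottleneck pushes}\label{alg:fast}
\end{algorithm}

\begin{thm}\label{thm:fast}
Algorithm~\ref{alg:fast} performs at most $n$ pushes in total and returns an optimal assignment. If the targets are integers, so are the returned values.
\end{thm}
\begin{proof}
When a vertex is initialized, it may be high or have positive slack, but not both. From then on its value never increases, and by Observation~\ref{obs:slack} neither does its slack. It therefore never acquires either property later. By the definition of the bottleneck, each push takes one of the two properties away from some vertex. Hence there are at most $n$ pushes.

Optimality follows by the induction used for Theorem~\ref{thm:main}: by Lemma~\ref{lem:invariant} each push is admissible and keeps $\x$ good, and by Theorem~\ref{thm:test} the loop for $v$ ends only when $\x$ is optimal on $T_v$. All values are computed from the targets by sums, differences, minima and maxima, which gives integrality.
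\end{proof}

\paragraph{Running Time} To test the loop condition, search $T_v$ depth-first, keeping the count of high minus other vertices on the current path and turning back at every vertex of positive slack. This examines all open paths in $O(n)$ time. Computing a bottleneck and performing a push also take $O(n)$ time. There are at most $n$ successful searches, and one unsuccessful search per vertex. The total is $O(n^2)$, counting additions, subtractions and comparisons at unit cost.

\section{Conclusions and Future Work}\label{sec:conclusion}
The optimality of Push-Improve follows from one exchange with an optimal assignment of largest root value, and its quadratic running time follows from charging each push to a different vertex.

The proof also shows an obstacle to the extension to directed acyclic graphs asked for in \cite{bloy}. There, raising values along a path can violate the constraint at a parent that lies off the path, so Observation~\ref{obs:slack} fails. It would be interesting to find classes of such graphs in which some other simple family of moves can play the role of paths.

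\appendix
\section{The Weighted $\ell_1$-Norm Case}\label{sec:weighted}
Now let the cost be $g_v(\x)=\sum_{u\in T_v}w_u|x_u-a_u|$, with real weights $w_u\ge0$. Redefine $\delta(P)$ as the total weight of the high vertices of $P$ minus the total weight of its other vertices. Equation~\eqref{eq:gain} then holds for $g_v$.

Appendix~A of \cite{bloy} pushes along paths of positive weighted balance in depth-first order. With weights, however, the order matters. Take a root of weight $3$ with two leaves of weights $2$ and $1$, and let all three targets be $1$. The root is initialized to $2$. The path to the heavier leaf has balance $1$, and pushing along it ends the process at cost $2$. Pushing to the lighter leaf gives cost $1$. The remedy is to take the steepest path, as in the successive shortest path method for minimum-cost flows~\cite{amo}.

\begin{thm}
If Algorithm~\ref{alg:fast} uses weighted balances and always chooses an open path of largest balance, then it returns a feasible assignment of minimum weighted cost in $O(n^2)$ time.
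\end{thm}

The proof uses the following invariant in place of goodness:
\begin{equation}\label{eq:inv}
\text{$\x$ is feasible for $T_v$, and $g_v(\z)\ge g_v(\x)$ for every feasible $\z$ with $z_v\ge x_v$.}
\end{equation}

\begin{claim}\label{cl:tilt}
Suppose that \eqref{eq:inv} holds and that every open path has balance at most $\lambda$. Then $g_v(\z)\ge g_v(\x)-\lambda(x_v-z_v)$ for every feasible $\z$ with $z_v\le x_v$.
\end{claim}
\begin{proof}
The feasible $\z$ with $z_v\le x_v$ have all coordinates in $[0,x_v]$ and form a compact set $K$. We must show that $\x$ minimizes $h(\z)=g_v(\z)-\lambda z_v$ on $K$. Choose a minimizer $\z$ with $z_v$ as large as possible. If $z_v=x_v$, then $h(\x)\le h(\z)$ by \eqref{eq:inv}, as required.

Otherwise, the walk in the proof of Theorem~\ref{thm:test} gives a path $P$, open for $\x$, on which $x_u>z_u$. For small $t>0$ the assignment $\z+t\one_P$ lies in $K$, so $h(\z+t\one_P)>h(\z)$. Thus the vertices of $P$ with $z_u\ge a_u$ outweigh the rest of $P$ by more than $\lambda$. They are all high, so $\delta(P)>\lambda$, a contradiction.
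\end{proof}

\begin{proof}[Proof of the theorem]
The count of pushes in Theorem~\ref{thm:fast} does not involve the weights, and the depth-first search can return a path of largest balance. This gives the running time.

For optimality we again use induction along the post-order. After $x_v$ is initialized, $\x$ is feasible, the subtrees of the children are optimal, and $x_v\ge a_v$. Comparing costs term by term gives \eqref{eq:inv}.

Suppose that \eqref{eq:inv} holds and that a push of $\epsilon$ along a path of largest balance $\lambda>0$ produces $\x'$. Then $\x'$ is feasible and $g_v(\x')=g_v(\x)-\lambda\epsilon$. Let $\z$ be feasible with $z_v\ge x'_v=x_v-\epsilon$. We have $g_v(\z)\ge g_v(\x')$, by \eqref{eq:inv} if $z_v\ge x_v$ and by Claim~\ref{cl:tilt} otherwise. So the invariant is preserved.

When the loop ends, Claim~\ref{cl:tilt} applies with $\lambda=0$. Together with \eqref{eq:inv}, it shows that $\x$ is optimal on $T_v$.
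\end{proof}

\end{document}
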